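\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lr}{\mathcal{L}_\rho}
\newcommand{\Lf}{\bar{\mathcal{L}}_\rho}
\newcommand{\Xs}{X_\star}
\newcommand{\ys}{y_\star}
\newcommand{\Zs}{Z_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\rs}{r_\star}
\newcommand{\Xy}{X_{y,\rho}}
\newcommand{\zy}{z_{y,\rho}}
\newcommand{\dy}{d_{y,\rho}}
\newcommand{\cAL}{c_{\mathrm{AL}}}
\newcommand{\cstep}{c_{\mathrm{step}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\two}[1]{\|#1\|_2}
\DeclareMathOperator{\tr}{tr}
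\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nullspace}{nullspace}

\title{A Short Proof of Rank Stability and Quadratic Growth\\ for Augmented Lagrangian Subproblems\\ in Low-Rank Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank augmented Lagrangian solvers for semidefinite programs (SDPs) rely on their subproblems having well-conditioned low-rank solutions. Ding, Lu, and Yang proved that this is so when the SDP has a unique primal solution and the multiplier is near a strictly complementary dual solution: each subproblem then has a unique, strictly complementary solution of the same rank, and grows quadratically with a uniform constant. We give a short, self-contained proof of this theorem, with a larger radius and a larger growth constant. One elementary matrix inequality gives quadratic growth before anything is known about the rank. Evaluating the growth inequality at the solution of the SDP then gives the rank and strict complementarity. No eigenvector perturbation theory or duality theorem is needed. We also give a short proof of the accompanying linear convergence theorem for gradient descent on the Burer--Monteiro factorization, with explicit constants that do not depend on the amount of over-parametrization.
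\end{abstract}

\section{Introduction}

A semidefinite program (SDP) minimizes a linear function of a \emph{positive semidefinite} (PSD) matrix $X\in\R^{n\times n}$ subject to linear equations. The \emph{augmented Lagrangian method} (ALM) \cite{rockafellar} moves the equations into the objective, through a multiplier $y$ and a quadratic penalty, and solves a sequence of subproblems over the PSD cone. For large $n$, these subproblems are often solved in the \emph{Burer--Monteiro} (BM) form $X=FF^\top$, where $F$ has few columns \cite{bm}. This is justified only if the subproblems themselves have low-rank solutions.

Ding, Lu, and Yang \cite{dly} supplied the justification. Suppose the SDP is \emph{primal simple}, that is, it satisfies strong duality and strict complementarity and has a unique primal solution $\Xs$. Their main theorem \cite[Theorem~1]{dly} concerns all $y$ in an explicit ball around a strictly complementary dual solution $\ys$. It states that the subproblem is again primal simple, that its solution has the rank of $\Xs$, and that its objective grows quadratically with an explicit constant independent of $y$. From this they derive local linear convergence of gradient descent on the factored subproblem \cite[Theorem~2]{dly}.

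\medskip
\noindent\textbf{The difficulty: a moving null space.}
The subproblem solution is supported on the null space of a dual slack matrix, and this subspace rotates with $y$. The proof in \cite{dly} follows the rotation. It controls an eigenbasis by the Davis--Kahan theorem, restricts the constraint map to that basis, and finds the rank by perturbing a linear system. With strict complementarity in hand, it proves growth by a separate error bound built on \cite{spectralfw}. This suggests the following question:
\begin{center}
\textit{Can growth and rank stability be obtained from one estimate, without following the null space?}
\end{center}

\noindent\textbf{Our contribution.}
They can, if growth is proved first.
\begin{itemize}
\item \textbf{A short proof of the main theorem:} Lemma~\ref{lem:key} bounds $\fro{H}^2$ by the constraint residual of $H$ and $\ip{Z}{H^2}$, for every symmetric $H$ and every PSD matrix $Z$ near the optimal slack. The quantity $\ip{Z}{H^2}$ is linear in $Z$, so Cauchy--Schwarz handles the perturbation. Quadratic growth follows at once. Since $\Xs$ is nearly optimal for the subproblem, growth places it near the subproblem solution, and this determines the rank. The result, Theorem~\ref{thm:main}, contains \cite[Theorem~1]{dly} with its explicit constants.
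\item \textbf{A short proof of linear convergence:} Theorem~\ref{thm:gd} recovers \cite[Theorem~2]{dly} by one first-order argument that covers exact and over-parametrized factors. Its constants are explicit, whereas the over-parametrized rate in \cite{dly} comes from a compactness argument for the Hessian.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:related} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:prelim} sets up the problems and the regularity conditions. Section~\ref{sec:main} states and proves the main theorem, Section~\ref{sec:gd} treats gradient descent, and Section~\ref{sec:conclusion} concludes.

\subsection{Related work}\label{sec:related}

\textbf{Regularity of ALM subproblems.}
The closest work is \cite{dly}, which contains the only earlier proof of the main theorem that we know. We keep three of its elementary ingredients and reprove each. They are the formula for the objective gap in \eqref{eq:growth}, the nonexpansiveness of the multiplier update \cite{rockafellar}, and the injectivity of the constraint map on the optimal face \cite{aho}. The term primal simplicity comes from \cite{simplicity}.

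\medskip
\noindent\textbf{Error bounds under strict complementarity.}
Error bounds for SDP go back to Sturm \cite{sturm}; versions under strict complementarity appear in \cite{spectralfw,dingudell,liao}. The first half of our proof of Lemma~\ref{lem:key} is the usual splitting of a matrix along the optimal face, as in \cite{storage,dingudell}. The condition number $\kappa$ is taken from Ding, Yurtsever, Cevher, Tropp, and Udell \cite[Sections~3 and~4]{storage}. So is the idea that a small inner product between $\Xs$ and an approximate slack locates $\Xs$, which they implement with the eigenvectors of that slack. More recently, \cite[Proposition~1]{splitting} proved growth of augmented Lagrangians for general cones, uniformly over \emph{optimal} multipliers near a strictly complementary one. In that setting the null space does not move.

\medskip
\noindent\textbf{Growth and convergence in the factor space.}
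Section~\ref{sec:gd} uses the local descent scheme of \cite{chenwainwright}, which \cite[Section~4.1]{dly} applies to exactly parametrized factors. Lemma~\ref{lem:factor} replaces the exact-rank distance bound \cite[Lemma~6]{gejinzheng} used there, and contains the classical Lipschitz estimate for the matrix square root \cite{hemmenando}. Ding \cite[Theorem~3.1]{ding26} shows that, at an optimal multiplier, strict complementarity characterizes quadratic growth of the over-parametrized augmented Lagrangian. That result does not need primal uniqueness and is proved through a Morse--Bott condition on the Hessian. Here the multiplier need not be optimal.

\section{Preliminaries: Setup, duality gap, and primal simplicity}\label{sec:prelim}

This section introduces the problems, the regularity conditions of \cite{dly}, and one identity that supplies all the duality we need.

\subsection{Setup and notation}

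Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices. Given $C\in\Sym^n$, $b\in\R^m$, and a linear map $\A:\Sym^n\to\R^m$, consider
\begin{align}
&\min_{X\in\Sym^n}\ \ip{C}{X}\quad\text{s.t.}\quad \A X=b,\quad X\succeq0, \tag{P}\label{P}\\
&\max_{y\in\R^m}\ \ip{b}{y}\quad\text{s.t.}\quad Z(y):=C-\A^*y\succeq0. \tag{D}\label{D}
\end{align}
For a penalty $\rho>0$ and any $y\in\R^m$, the ALM subproblem and its dual are
\begin{align}
&\min_{X\succeq0}\ \Lr(X,y):=\ip{C}{X}+\ip{y}{b-\A X}+\frac\rho2\two{\A X-b}^2, \tag{AL-P}\label{ALP}\\
&\max_{z:\,Z(z)\succeq0}\ \dy(z):=\ip{b}{z}-\frac1{2\rho}\two{z-y}^2. \tag{AL-D}\label{ALD}
\end{align}

\paragraph{Notation}
Matrices carry the inner product $\ip{M}{N}=\tr(M^\top N)$. We write $\fro{\cdot}$, $\op{\cdot}$, and $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms, and $\op{\A}=\max_{\fro{H}=1}\two{\A H}$. Eigenvalues $\lambda_i$ are listed in decreasing order, and $\sigma_{\min>0}$ is the smallest nonzero singular value. We use Weyl's inequality $|\lambda_i(M)-\lambda_i(N)|\le\op{M-N}$. We also use that PSD matrices satisfy $\ip{Z}{X}\ge0$, with equality exactly when $ZX=0$.

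\subsection{Primal simplicity and conditioning of (P)}

\begin{mydef}[Primal simplicity of \eqref{P}]
A feasible pair $(\Xs,\ys)$ for \eqref{P} and \eqref{D} is a \emph{strictly complementary optimal pair} if $\ip{C}{\Xs}=\ip{b}{\ys}$ and $\rank(\Xs)+\rank(Z(\ys))=n$. Problem \eqref{P} is \emph{primal simple} if it has such a pair and $\Xs$ is its only solution.
\end{mydef}

Suppose \eqref{P} is primal simple, fix such a pair, and put $\Zs=Z(\ys)$ and $\rs=\rank(\Xs)$. Since $\ip{\Zs}{\Xs}=\ip{C}{\Xs}-\ip{b}{\ys}=0$, we have $\range(\Xs)=\nullspace(\Zs)$. Let the columns of $\Vs\in\R^{n\times\rs}$ be an orthonormal basis of this space, and define
\begin{equation}\label{eq:constants}
\xi=\sigma_{\min>0}(\Xs),\qquad
\mu=\sigma_{\min>0}(\Zs),\qquad
\sigma=\min_{S\in\Sym^{\rs},\ \fro{S}=1}\two{\A(\Vs S\Vs^\top)},\qquad
\kappa=\frac{\op{\A}}{\sigma}.
\end{equation}
These quantities presuppose $0<\rs<n$, here as in \cite[Theorem~1]{dly}.

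We have $\sigma>0$, and so $1\le\kappa<\infty$. Indeed, suppose $\A(\Vs S\Vs^\top)=0$. For small $t>0$, the matrix $\Xs+t\Vs S\Vs^\top$ is feasible and is annihilated by $\Zs$. It is therefore optimal, and uniqueness forces $S=0$.

\subsection{Duality gap and primal simplicity of (AL-P)}

Substituting $C=Z(z)+\A^*z$ and completing the square gives, for all $X\in\Sym^n$ and $z\in\R^m$,
\begin{equation}\label{eq:gap}\tag{Gap}
\Lr(X,y)-\dy(z)=\ip{Z(z)}{X}+\frac1{2\rho}\two{z-y-\rho(b-\A X)}^2 .
\end{equation}
Both terms on the right are nonnegative when $X$ and $z$ are feasible. Hence a feasible pair with zero gap is optimal, and such pairs are exactly the solutions of
\begin{equation}\label{eq:kkt}\tag{KKT}
z=y+\rho(b-\A X),\qquad Z(z)X=0,\qquad X\succeq0,\qquad Z(z)\succeq0 .
\end{equation}

\begin{mydef}[Primal simplicity of \eqref{ALP}]
Problem \eqref{ALP} is \emph{primal simple} if it has the following properties:
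\begin{itemize}
\item strong duality: \eqref{ALP} and \eqref{ALD} have an optimal pair, and every such pair satisfies \eqref{eq:kkt};
\item strict complementarity: some optimal pair $(X,z)$ has $\rank(X)+\rank(Z(z))=n$;
\item uniqueness: \eqref{ALP} has only one solution.
\end{itemize}
\end{mydef}

\section{Growth, rank stability, and primal simplicity of (AL-P)}\label{sec:main}

We now state the main theorem and check that it contains the one in \cite{dly}. The proof is in Section~\ref{sec:proof}.

\paragraph{Constants for the main theorem}
In terms of \eqref{eq:constants}, the radius and the growth constant are
\begin{equation}\label{eq:radius}
\bar c=\min\left\{\frac{\mu}{9\kappa\op{\A}},\ \frac{\rho\xi\sigma}{4},\ \frac{\xi}{6\kappa}\sqrt{\frac{\rho\mu}{\op{\Xs}}}\right\},
\qquad
\gamma(B)=\min\left\{\frac{\mu}{18\kappa^2B},\ \frac{\rho\sigma^2}{6}\right\}.
\end{equation}
Write $\gamma_\star=\gamma(\op{\Xs})$. The last two entries of $\bar c$ ensure that $\bar c^{\,2}\le\rho\gamma_\star\xi^2/2$.

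\begin{thm}\label{thm:main}
Let \eqref{P} be primal simple, with a strictly complementary optimal pair $(\Xs,\ys)$. Let $\rho>0$ and $\two{y-\ys}\le\bar c$. Then the following hold.

\smallskip
(1) Primal simplicity and rank: \eqref{ALP} is primal simple. The optimal pair $(\Xy,\zy)$ of \eqref{ALP} and \eqref{ALD} is unique, and
\begin{equation}\label{eq:rank}
\rank(\Xy)=\rank(\Xs),\qquad \rank(Z(\zy))=\rank(\Zs).
\end{equation}

(2) Uniform quadratic growth: for every $B>0$ and every $X\succeq0$ with $\op{X}\le B$,
\begin{equation}\label{eq:growth}
\Lr(X,y)-\Lr(\Xy,y)=\ip{Z(\zy)}{X}+\frac\rho2\two{\A X-\A\Xy}^2\ \ge\ \gamma(B)\fro{X-\Xy}^2 .
\end{equation}

(3) Proximity:
\begin{equation}\label{eq:close}
\fro{Z(\zy)-\Zs}\le\frac{\mu}{9\kappa},\qquad
\fro{\Xy-\Xs}\le\frac{\two{y-\ys}}{\sqrt{2\rho\gamma_\star}}\le\frac\xi2 .
\end{equation}
\end{thm}

\begin{rem}[Comparison with the original statement]
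In our notation, \cite[Theorem~1]{dly} asserts (1) and (2) for $\|X\|_*\le B$, with radius and growth constant
\[
c_\star=\min\left\{\frac{\xi}{\fro{\Xs}}\cdot\frac{\mu}{40\sqrt2\,\kappa\op{\A}},\ \frac{\rho\xi\sigma}{8}\right\}
\qquad\text{and}\qquad
\min\left\{\frac{\mu}{(10+20\kappa^2)B},\ \frac{\rho\sigma^2}{10}\right\}.
\]
This growth constant is below $\gamma(B)$, and $\op{X}\le\|X\|_*$. The two entries of $c_\star$ are below the first two entries of $\bar c$. For the third entry, bound $c_\star^2$ by the product of its two entries:
\[
c_\star^2\le\frac{\xi^2\rho\mu}{320\sqrt2\,\kappa^2\fro{\Xs}}<\frac{\xi^2\rho\mu}{36\kappa^2\op{\Xs}} .
\]
Thus $c_\star<\bar c$, and Theorem~\ref{thm:main} implies the original theorem in full. The dual Slater condition, also assumed there, is not used.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{An auxiliary lemma}
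The proof rests on the following inequality, which makes no assumption on the rank of $Z$.

\begin{lem}\label{lem:key}
Let \eqref{P} be primal simple, and let $Z\succeq0$ satisfy $\op{Z-\Zs}\le\mu/(9\kappa)$. Then
\begin{equation}\label{eq:key}
\fro{H}^2\le\frac{18\kappa^2}{\mu}\ip{Z}{H^2}+\frac{3}{\sigma^2}\two{\A H}^2\qquad\text{for all }H\in\Sym^n .
\end{equation}
In particular, if $\bar X\in\Sym^n$ satisfies $Z\bar X=0$, then
\begin{equation}\label{eq:eb}
\fro{X-\bar X}^2\le\frac{18\kappa^2}{\mu}\op{X}\ip{Z}{X}+\frac{3}{\sigma^2}\two{\A X-\A\bar X}^2\qquad\text{for all }X\succeq0 .
\end{equation}
\end{lem}

\begin{proof}
Let $P=\Vs\Vs^\top$ and $Q=I-P$. Write $H=PHP+R$, where $R=QH+PHQ$. The two terms of $R$ are orthogonal, so $\fro{R}^2\le2\fro{QH}^2$. By the definition of $\sigma$, we have $\sigma\fro{PHP}\le\two{\A H}+\op{\A}\fro{R}$. Since $\kappa\ge1$,
\begin{equation}\label{eq:half1}
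\fro{H}^2=\fro{PHP}^2+\fro{R}^2
\le\frac{2}{\sigma^2}\two{\A H}^2+(2\kappa^2+1)\fro{R}^2
\le\frac{2}{\sigma^2}\two{\A H}^2+6\kappa^2\fro{QH}^2 .
\end{equation}
Now split $E=Z-\Zs$ in the same way. As $PEP=PZP$, this gives $Z=\Zs+PZP+QE+PEQ$. Hence
\begin{equation}\label{eq:half2}
\begin{aligned}
\ip{Z}{H^2}=\tr(HZH)
&\overset{(a)}{\ge}\mu\fro{QH}^2+\ip{QH}{EH+EPH}\\
&\overset{(b)}{\ge}\mu\fro{QH}^2-\frac{2\mu}{9\kappa}\fro{QH}\fro{H}
\overset{(c)}{\ge}\frac\mu2\fro{QH}^2-\frac{2\mu}{81\kappa^2}\fro{H}^2 .
\end{aligned}
\end{equation}
Step $(a)$ uses $\Zs\succeq\mu Q$ and $PZP\succeq0$. Step $(b)$ is Cauchy--Schwarz with the bound on $\op{E}$, and step $(c)$ is $2st\le s^2/2+2t^2$. Multiplying \eqref{eq:half2} by $12\kappa^2/\mu$ gives
\[
6\kappa^2\fro{QH}^2\le\frac{12\kappa^2}{\mu}\ip{Z}{H^2}+\frac13\fro{H}^2 ,
\]
and substituting this into \eqref{eq:half1} proves \eqref{eq:key}. For \eqref{eq:eb}, take $H=X-\bar X$. Then $\ip{Z}{H^2}=\ip{Z}{X^2}\le\op{X}\ip{Z}{X}$, because $Z\bar X=0$ and $X^2\preceq\op{X}X$.
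\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\delta=\two{y-\ys}$. By \eqref{eq:gap}, the pair $(\Xs,\ys)$ is nearly optimal for the subproblem:
\begin{equation}\label{eq:near}
\Lr(\Xs,y)-\dy(\ys)=\frac{\delta^2}{2\rho}.
\end{equation}

\underline{\textit{Strong duality.}}
Consider the closed set of $X\succeq0$ with $\Lr(X,y)\le\Lr(\Xs,y)$. On this set, \eqref{eq:near} and \eqref{eq:gap} with $z=\ys$ give $\ip{\Zs}{X}\le\delta^2/(2\rho)$ and $\two{\A X-b}\le2\delta/\rho$. So \eqref{eq:eb}, with $(Z,\bar X)=(\Zs,\Xs)$, bounds $\fro{X-\Xs}^2$ by an affine function of $\op{X}$. The set is therefore compact, and \eqref{ALP} has a minimizer $\Xy$.

Set $\zy=y+\rho(b-\A\Xy)$ and $Z=Z(\zy)$. Then $Z=\nabla_X\Lr(\Xy,y)$, so $\ip{Z}{X-\Xy}\ge0$ for all $X\succeq0$. Taking $X=\Xy+vv^\top$ shows $Z\succeq0$, and taking $X=0$ then shows $Z\Xy=0$. Thus $(\Xy,\zy)$ satisfies \eqref{eq:kkt} and has zero gap. Consequently, every optimal pair has zero gap and satisfies \eqref{eq:kkt}.

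\smallskip
\underline{\textit{Quadratic growth and uniqueness.}}
Since $\dy(\zy)=\Lr(\Xy,y)$, the equality in \eqref{eq:growth} is \eqref{eq:gap} with $z=\zy$. Next, \eqref{eq:gap} at $(\Xy,\ys)$ and \eqref{eq:near} give
\[
\frac{1}{2\rho}\two{\ys-\zy}^2\le\Lr(\Xy,y)-\dy(\ys)\le\frac{\delta^2}{2\rho}.
\]
Hence $\fro{Z-\Zs}\le\op{\A}\delta\le\mu/(9\kappa)$, and Lemma~\ref{lem:key} applies to $Z$. Multiplying \eqref{eq:eb}, with $\bar X=\Xy$, by $\gamma(B)$ gives the inequality in \eqref{eq:growth}. As $B$ is arbitrary, $\Xy$ is the only minimizer, and \eqref{eq:kkt} then determines the dual solution.

\smallskip
\underline{\textit{Rank and strict complementarity.}}
Apply \eqref{eq:growth} at $X=\Xs$, and use $\Lr(\Xy,y)\ge\dy(\ys)$ and \eqref{eq:near}:
\[
\gamma_\star\fro{\Xs-\Xy}^2\le\Lr(\Xs,y)-\Lr(\Xy,y)\le\frac{\delta^2}{2\rho}\le\frac{\gamma_\star\xi^2}{4}.
\]
This completes \eqref{eq:close}. By Weyl's inequality,
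\begin{equation}\label{eq:eigs}
\lambda_{\rs}(\Xy)\ge\xi/2\qquad\text{and}\qquad\lambda_{n-\rs}(Z)\ge\mu/2 .
\end{equation}
So $\rank(\Xy)\ge\rs$ and $\rank(Z)\ge n-\rs$. The two ranks add up to at most $n$, because $Z\Xy=0$. Both bounds are thus equalities, which proves \eqref{eq:rank} and strict complementarity.
\end{proof}

\begin{rem}[Why the order of the proof can be reversed]
The error bound in \cite[Appendix~C]{dly} assumes uniqueness and strict complementarity at the point where it is applied. Those properties must therefore be established first, by other means. Lemma~\ref{lem:key} needs them only at $(\Xs,\Zs)$. Of the perturbed slack it asks only closeness and positive semidefiniteness, and both come directly from optimality in the subproblem.
\end{rem}

\begin{rem}[Necessity of $Z\succeq0$ in Lemma~\ref{lem:key}]
Semidefiniteness lets us discard the block $PEP$ in \eqref{eq:half2}, and the lemma fails without it. For $t\ge10$, take $C=\mathrm{diag}(0,1)$, $\A X=X_{11}+tX_{22}$, and $b=1$. This SDP is primal simple with $\Xs=\mathrm{diag}(1,0)$, $\ys=0$, $\mu=\sigma=1$, and $\kappa=\sqrt{1+t^2}$. The matrix $Z=\mathrm{diag}(-t^{-2},1)$ lies within $\mu/(9\kappa)$ of $\Zs$, yet the right side of \eqref{eq:key} vanishes at $H=\mathrm{diag}(-t,1)$.
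\end{rem}

\section{Linear convergence of gradient descent on the factored subproblem}\label{sec:gd}

For $r\ge\rs$ and $F\in\R^{n\times r}$, let $\Lf(F,y)=\Lr(FF^\top,y)$. We apply Theorem~\ref{thm:main} to the iteration
\begin{equation}\label{eq:gd}\tag{GD}
F_{t+1}=F_t-\eta\nabla_F\Lf(F_t,y),\qquad t=1,2,\dots
\end{equation}

\paragraph{Notation and constants}
Write $\Delta_F=F-G$, where $G\in\R^{n\times r}$ is a matrix nearest to $F$ in Frobenius norm among those with $GG^\top=\Xy$. Abbreviate $\Delta_t=\Delta_{F_t}$. With $\beta=\op{\Xs}^{1/2}$, define
\begin{align*}
\cAL&=\frac{\xi\,\gamma(9\beta^2)}{8}, &
c_R&=\frac{\sqrt{2\cAL/\rho}}{\op{\A}}, &
L&=4\op{\Zs}+30\rho\beta^2\op{\A}^2,\\
\cstep&=\frac{\cAL}{L^2}, &
c_p&=\frac{\mu c_R^2}{16\fro{\Zs}}, &
c_d&=\min\bigl\{\bar c,\ c_p\sqrt{2\rho\gamma_\star}\bigr\}.
\end{align*}
These positive constants depend on neither $y$ nor $r$. The two entries of $\gamma$ in \eqref{eq:radius} give $8\cAL\le\mu\le L$ and $c_R^2\le\xi\le\beta^2$.

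\begin{thm}\label{thm:gd}
Let \eqref{P} be primal simple, with a strictly complementary optimal pair $(\Xs,\ys)$, and let $\rho>0$ and $r\ge\rs$. If $\two{y-\ys}\le c_d$, $\fro{F_1F_1^\top-\Xs}\le c_p$, and $0\le\eta\le\cstep$, then the iterates of \eqref{eq:gd} satisfy
\[
\fro{\Delta_{t+1}}^2\le(1-\eta\cAL)^t\fro{\Delta_1}^2\qquad\text{for all }t\ge0 .
\]
\end{thm}

\subsection{A lemma on distances between factors}

When $r>\rs$, the distance $\fro{\Delta_F}$ is not bounded by a multiple of $\fro{FF^\top-\Xy}$. The term $\ip{Z(\zy)}{FF^\top}$, which is already part of the objective gap \eqref{eq:growth}, makes up the difference.

\begin{lem}\label{lem:factor}
Under the hypotheses of Theorem~\ref{thm:main}, every $F\in\R^{n\times r}$ with $r\ge\rs$ satisfies
\[
\fro{\Delta_F}^2\le\frac2\xi\fro{FF^\top-\Xy}^2+\frac2\mu\ip{Z(\zy)}{FF^\top}.
\]
\end{lem}

\begin{proof}
Let the columns of $U\in\R^{n\times\rs}$ be an orthonormal basis of $\range(\Xy)=\nullspace(Z(\zy))$. By \eqref{eq:eigs}, we have $Z(\zy)\succeq\frac\mu2(I-UU^\top)$ and $\Xy=US^2U^\top$ with $S\succeq\sqrt{\xi/2}\,I$. Since $r\ge\rs$, there is a polar decomposition $U^\top F=TW$ with $T\succeq0$ and $WW^\top=I_{\rs}$. Then $USW$ is a factor of $\Xy$, so
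\[
\fro{\Delta_F}^2\le\fro{F-USW}^2=\fro{T-S}^2+\ip{I-UU^\top}{FF^\top}\le\fro{T-S}^2+\frac2\mu\ip{Z(\zy)}{FF^\top}.
\]
Moreover, $T^2-S^2=U^\top(FF^\top-\Xy)U$, and hence
\[
\sqrt{\xi/2}\,\fro{T-S}^2\le\ip{T+S}{(T-S)^2}=\ip{T^2-S^2}{T-S}\le\fro{FF^\top-\Xy}\fro{T-S}.
\]
The two displays together prove the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd}}

\begin{proof}
Theorem~\ref{thm:main} applies because $c_d\le\bar c$. Write $Z=Z(\zy)$. Consider any $F$ for which $\Delta=\Delta_F=F-G$ has $\fro{\Delta}\le c_R$, and put $H=FF^\top-\Xy$. By \eqref{eq:close} and $c_R\le\beta$, we have $\op{Z}\le2\op{\Zs}$, $\op{G}\le2\beta$, and $\op{F}\le3\beta$. The gradient at $F$ is
\[
\nabla_F\Lf(F,y)=2(Z+\rho\A^*\A H)F .
\]

\underline{\textit{Local smoothness.}}
We have $ZF=Z\Delta$. Also $H=F\Delta^\top+\Delta G^\top$, so $\fro{H}\le5\beta\fro{\Delta}$. Therefore
\begin{equation}\label{eq:smooth}
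\fro{\nabla_F\Lf(F,y)}\le2\op{Z}\fro{\Delta}+2\rho\op{\A}^2\fro{H}\op{F}\le L\fro{\Delta}.
\end{equation}

\underline{\textit{Local descent.}}
Let $g=\ip{Z}{FF^\top}+\frac\rho2\two{\A H}^2$ be the objective gap at $F$. Lemma~\ref{lem:factor} and \eqref{eq:growth} with $B=9\beta^2$ give
\begin{equation}\label{eq:factorgrowth}
\fro{\Delta}^2\le\Bigl(\frac{1}{4\cAL}+\frac2\mu\Bigr)g\le\frac{g}{2\cAL}.
\end{equation}
Consequently,
\begin{equation}\label{eq:descent}
\ip{\nabla_F\Lf(F,y)}{\Delta}
\overset{(a)}{=}\ip{Z+\rho\A^*\A H}{H+\Delta\Delta^\top}
\overset{(b)}{\ge}g-\frac\rho2\op{\A}^2\fro{\Delta}^4
\overset{(c)}{\ge}\cAL\fro{\Delta}^2 .
\end{equation}
Step $(a)$ uses $F\Delta^\top+\Delta F^\top=H+\Delta\Delta^\top$. Step $(b)$ uses $\ip{Z}{H}=\ip{Z}{FF^\top}$ and $\ip{Z}{\Delta\Delta^\top}\ge0$, together with $\ip{u}{u+v}\ge\frac12\two{u}^2-\frac12\two{v}^2$ for $u=\A H$ and $v=\A(\Delta\Delta^\top)$. Step $(c)$ follows from \eqref{eq:factorgrowth} and $\fro{\Delta}\le c_R$.

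\smallskip
\underline{\textit{Initialization and induction.}}
By \eqref{eq:close} and the choice of $c_d$, the matrix $H_1=F_1F_1^\top-\Xy$ has $\fro{H_1}\le2c_p$. Also $\fro{Z}\le2\fro{\Zs}$, so $\ip{Z}{F_1F_1^\top}=\ip{Z}{H_1}\le4\fro{\Zs}c_p$. Since $c_p\le c_R^2/16\le\xi$, Lemma~\ref{lem:factor} yields
\[
\fro{\Delta_1}^2\le\frac{8c_p^2}{\xi}+\frac{8\fro{\Zs}c_p}{\mu}\le\frac{c_R^2}{2}+\frac{c_R^2}{2}=c_R^2 .
\]
Whenever $\fro{\Delta_t}\le c_R$, the bounds \eqref{eq:smooth}, \eqref{eq:descent}, and $\eta\le\cstep$ give
\[
\fro{\Delta_{t+1}}^2\le\fro{\Delta_t-\eta\nabla_F\Lf(F_t,y)}^2\le(1-2\eta\cAL+\eta^2L^2)\fro{\Delta_t}^2\le(1-\eta\cAL)\fro{\Delta_t}^2 .
\]
In particular $\fro{\Delta_{t+1}}\le c_R$, and the theorem follows by induction.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The theorem of Ding, Lu, and Yang follows from the identity \eqref{eq:gap} and the inequality \eqref{eq:key}. The identity shows that the solution of the SDP is nearly optimal for every nearby subproblem. The inequality gives quadratic growth for all these subproblems at once, and growth turns near-optimality into rank stability and strict complementarity. One further estimate carries the growth to factors of any width $r\ge\rs$ and gives an explicit linear rate for gradient descent.

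\end{document}
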